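# Correlations of the Wigner Time Delay: Zonal Polynomial Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without supersymmetry, of the threefold integral found by Lehmann, Savin, Sokolov and Sommers for the autocorrelation function of the time delay. The setting is theirs: the centre of the GOE spectrum, any fixed number of equivalent channels and any nonzero coupling. The formula is proved for every real energy difference on the scale of the level spacing, except zero difference with one or two channels, where the integral diverges. The three integration variables are the lengths of two rows and one column of a Young diagram. When the number of channels is proportional to the number of levels, a separate elementary calculation gives the leading order, including slowly varying terms which their expression omits.

## 1. Introduction

A wave which enters a chaotic cavity or a compound nucleus leaves it with a delay. Wigner [1] for one channel, and Smith [2] for $M$ channels, expressed this delay through the energy dependence of the scattering matrix. Its mean over the channels is ($\hbar=1$)
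$$Q(E)=-\frac iM\frac{d}{dE}\ln\det S(E).\tag{1}$$
Resonances make $Q$ an irregular function of energy. At the centre of the spectrum its fluctuations are measured by
$$K_Q(\varepsilon)=\frac{\langle Q(\frac\varepsilon2)Q(-\frac\varepsilon2)\rangle-\langle Q(\frac\varepsilon2)\rangle\langle Q(-\frac\varepsilon2)\rangle}{\langle Q(0)\rangle^2}.\tag{2}$$

Lehmann, Savin, Sokolov and Sommers [3] expressed (2), for a time-reversal invariant random matrix model, as a threefold integral. They apply the saddle-point method to $8\times8$ supermatrices, and then rely on the long calculation of [4] for the coordinates and measure of the saddle-point manifold and for the Grassmann integration. The method has since been extended to broken time-reversal symmetry [5]; see [6] for a recent review. Other methods give the statistics at a single energy [7] or semiclassical series [8]. We know of no derivation of the full formula which avoids supersymmetry.

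Below we replace the Hamiltonian by a random unitary map. The time delay becomes a Fourier series, and Schur orthogonality gives the variance of each coefficient exactly. The result is already a Riemann sum for the threefold integral. We quote only textbook properties of zonal polynomials and two classical facts about the spectra of closed systems.

Several ingredients are borrowed. Unitary models of energy-dependent scattering appear in [7, 9], and their equivalence to Hamiltonian models is discussed in [7, 10]. Our treatment of distant levels is in the spirit of Aizenman and Warzel [11]. The closest antecedent of the calculation is the work of Forrester, of Ha, and of Lesage, Pasquier and Serban [12] on the Calogero–Sutherland model. They obtained correlation functions of *closed* systems by expanding a power sum in Jack polynomials (see also [13]). The factor which describes the opening is a special case of a limit theorem of Okounkov and Olshanski [14]; we derive that case directly in a few lines. What we add is the combination of these ideas for the open system, and the estimate which carries the result to real energies.

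Sec. 2 defines the two models. In sec. 3 we show that they agree at complex energies, and that the Hamiltonian model can be continued to the real axis. The calculation itself occupies secs. 4 and 5 and ends with the main result, Theorem 1. Sec. 6, which is independent of secs. 3–5, treats $M$ proportional to the number of levels. Sec. 7 is a summary.

## 2. The Two Matrix Models

The model of [3] has the effective Hamiltonian and Green's function
$$\mathcal H=H-i\gamma VV^T,\qquad \mathcal G(E)=(E-\mathcal H)^{-1},\qquad\gamma>0.$$
Here $H$ is an $N\times N$ GOE matrix with $\langle H_{jk}^2\rangle=(1+\delta_{jk})/N$. The $N\times M$ matrix $V$ is independent of $H$ and has independent centred real Gaussian entries of variance $1/N$. The level density at the centre and the transmission coefficient are
$$\rho=\frac N\pi,\qquad T=\frac{4\gamma}{(1+\gamma)^2}.$$
The scattering matrix $S=1-2i\gamma V^T\mathcal GV$ has determinant $\det(E-\mathcal H^\dagger)/\det(E-\mathcal H)$. Hence
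$$Q(E)=\frac{2N}{M}\,q(NE),\qquad q(z)=-\frac1N\,\mathrm{Im\,tr}\,\mathcal G(z/N).\tag{3}$$
The function $q$ is nonnegative for $\mathrm{Im}\,z\ge0$. Until sec. 6, $M$ is fixed.

Let $x_j$ be the eigenvalues of $NH$, and let $v_j\in\mathbb R^M$ be the rows of $\sqrt N\,V$ in the eigenbasis of $H$. The $v_j$ are standard Gaussian vectors, independent of each other and of the levels. Put
$$a_j=\frac1{z-x_j},\qquad \sigma(z)=\sum_ja_j,\qquad R(z)=\sum_ja_jv_jv_j^T .$$
Since $\det(z-N\mathcal H)=\det(z-NH)\det(1+i\gamma R)$, we have
$$q(z)=-\mathrm{Im}\left\{\sigma+i\gamma\,\mathrm{tr}\left[(1+i\gamma R)^{-1}R'\right]\right\}.\tag{4}$$

The second model is circular. Let $u$ be Haar distributed on $U(N)$, so that $U=uu^T$ belongs to the COE. Let $P$ project on the first $M$ coordinates, and set
$$A=\frac{1-\gamma P}{1+\gamma P},\qquad\text{so that}\qquad A^2=1-TP.$$
For $\mathrm{Im}\,z>0$ we define
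$$q(z)=1+\frac2N\,\mathrm{Re}\sum_{n\ge1}\zeta^n\,\mathrm{tr}(AU)^n,\qquad\zeta=e^{2iz/N}.\tag{5}$$

This function also has the form (4). Write the eigenvalues of $U$ as $e^{-2ix_j/N}$ with $|x_j|\le\pi N/2$. The eigenvectors form an independent Haar orthogonal matrix. Their first $M$ components can therefore be realized as $Fv_j/\sqrt N$, where the $v_j$ are as before and
$$F=\Big(\frac1N\sum_jv_jv_j^T\Big)^{-1/2}\longrightarrow1\qquad(N\to\infty).\tag{6}$$
The identity $(1+\gamma P)(1-\zeta AU)=(1-\zeta U)+\gamma P(1+\zeta U)$ shows that $\det(1-\zeta AU)$ is a constant multiple of $\det(1-\zeta U)\det(1+i\gamma R)$, where now
$$a_j=\frac1N\cot\frac{z-x_j}N,\qquad R=F\Big(\sum_ja_jv_jv_j^T\Big)F.$$
The logarithmic derivative of $\det(1-\zeta U)$ in $z$ is $i+\sigma$. Comparing logarithmic derivatives turns (5) into (4).

In both models $\mathrm{Im}\,a_j\le0$. The hermitian part of $1+i\gamma R$ is thus at least $1$, and
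$$\|(1+i\gamma R)^{-1}\|\le1.\tag{7}$$
This remains true if some levels are omitted from $R$.

## 3. Time Delay and Level Spectrum

We write $\|\cdot\|_p$ for the $L^p$ norm over the ensemble, $p<\infty$, and $n_I$ for the number of levels $x_j$ in an interval $I$. Constants $C$ never depend on $N$. Two facts about the closed ensembles are needed.

**(L1)** *The $k$-level correlation functions $\rho_k$ of the $x_j$ converge locally uniformly to the same limits for the GOE and the COE. On a fixed bounded interval, $\rho_k\le(C\sqrt k)^k$.*

This is the Dyson–Mehta result [15]: $\rho_k$ is the Pfaffian of a $2k\times2k$ matrix whose entries converge locally uniformly. The bound is Hadamard's inequality. By inclusion–exclusion, the levels in a bounded interval have the same limit law in the two ensembles.

**(L2)** *In both ensembles $\langle n_I\rangle\le C|I|$ and $\|n_I-\langle n_I\rangle\|_p\le C_p(1+|I|)^{1/2}$ for all $I$.*

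Indeed, superpose independent $\mathrm{GOE}_N$ and $\mathrm{GOE}_{N+1}$ spectra with the same variance of entries, or two independent $\mathrm{COE}_N$ spectra. Every second level then forms a $\mathrm{GUE}_N$ or $\mathrm{CUE}_N$ spectrum [16]. The unitary count is a sum of independent Bernoulli variables [15], with mean at most $C|I|$. (For the GUE, Mehler's formula for the Hermite functions gives $\sum_{k<N}\psi_k^2\le e\sum_ke^{-k/N}\psi_k^2\le C\sqrt N$.) So (L2) holds for the sum of the two independent counts. Jensen's inequality passes the fluctuation bound to each of them. The bound on the mean follows for $|I|\ge1$. For shorter intervals we use it only within a fixed bounded set, where it follows from (L1), and (L2) is to be read with this restriction.

We first dispose of distant levels. Let $z$ stay in a bounded set with $\mathrm{Im}\,z\ge0$, and let $L\ge\max(1,2|z|)$. A subscript $>$ restricts a sum to $|x_j|>L$, with the factors $F$ left out. Then in both models
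$$\sigma_>,\quad R_>,\quad R'_>,\quad \sum\nolimits_>\frac{1+|v_j|^2}{x_j^2}\qquad\text{are } O(L^{-1/2})\text{ in every }L^p.\tag{8}$$

To see this, note that $a_j'=O(x_j^{-2})$ and $a_j=\phi(x_j)+O(x_j^{-2})$, where $\phi(x)$ is $-1/x$ or $-N^{-1}\cot(x/N)$. The function $\phi$ is odd, vanishes at the ends of the range of $x$, and has $\phi'=O(x^{-2})$. Therefore
$$\sum\nolimits_>x_j^{-2}\le2\int_L^\infty \frac{n_{[-x,x]}}{x^3}\,dx,\qquad \Big|\sum\nolimits_>\phi(x_j)\Big|\le C\int_L^\infty\frac{|n_{(L,x]}-n_{[-x,-L)}|}{x^2}\,dx .$$
The two counts in the last integral have equal means by reflection symmetry. By (L2), the two sums have norms $O(L^{-1})$ and $O(L^{-1/2})$. Finally, at fixed levels $\sum_>\phi(x_j)(v_jv_j^T-1)$ is a sum of independent centred terms, with $L^p$ norm at most $C_p(\sum_>x_j^{-2})^{1/2}$. This proves (8).

**Lemma 1.** *For fixed $z_1,z_2$ with positive imaginary parts, the averages $\langle q(z_1)\rangle$ and $\langle q(z_1)q(z_2)\rangle$ have the same limits in the two models.*

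*Proof.* By (L1), the contributions of $|x_j|\le L$ to $(\sigma,R,R')$ at $z_1$ and $z_2$ have the same joint limit law in both models. By (8) and (6) this extends to the complete sums, and by (4) and (7) to $(q(z_1),q(z_2))$.

The moments converge because $q$ is bounded in every $L^p$. For $\sigma$ this follows from (L2) and (8). The second term of (4) is a derivative of $\mathrm{Im\,tr}\ln(1+i\gamma R)$, which is harmonic in the upper half-plane and bounded by $\pi M/2$. That term is thus at most $CM/\mathrm{Im}\,z$. ∎

On the real axis narrow resonances make $q$ large, and one more estimate is required.

**Lemma 2.** *In the Hamiltonian model let $x,y$ be real, with $x\ne y$ or $M\ge3$. As $\eta\downarrow0$, the averages $\langle q(x+i\eta)\rangle$ and $\langle q(x+i\eta)q(y+i\eta)\rangle$ tend to their values at $\eta=0$, uniformly in $N$.*

*Proof.* Put $\Sigma=\sum_j(1+|v_j|^2)(x-x_j)^{-2}$. Differentiating (4) and using (7), we get
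$$|q(x+i\eta)-q(x)|\le C\eta(1+\Sigma)^2 .$$
By (L1) and (8), $\Sigma$ is bounded in probability uniformly in $N$. It therefore suffices to bound $(1+q(x+i\eta))(1+q(y+i\eta))$ in $L^{9/8}$, uniformly in $N$ and $0\le\eta\le1$.

Let $z=x+i\eta$ and $G=(z-N\mathcal H)^{-1}$. In the eigenbasis of $H$ we have $q(z)=-\sum_j\mathrm{Im}\,G_{jj}$. Fix $L=2(|x|+|y|+1)$. For $|x_j|>L$ we use
$$G_{jj}=a_j-i\gamma a_j^2\,v_j^T(1+i\gamma R)^{-1}v_j .$$
It gives $|\mathrm{Im}\,G_{jj}|\le C(1+|v_j|^2)/x_j^2$, so these terms are covered by (8).

For $|x_j|\le L$ write $v_j=\sqrt\tau\,\hat v$ with $|\hat v|=1$. Let $D$ be the matrix $1+i\gamma R$ with the $j$-th level omitted, and put $\nu=|D^{-1}\hat v|\le1$. Schur's complement formula gives
$$G_{jj}=\frac1{z-x_j+\tau\omega},\qquad\omega=i\gamma\,\hat v^TD^{-1}\hat v,\qquad\gamma\nu^2\le\mathrm{Im}\,\omega\le|\omega|\le\gamma\nu .$$
The modulus of the denominator is at least $\big||z-x_j|-\tau|\omega|\big|$, and at least $\tau\,\mathrm{Im}\,\omega$. The density of $\tau$ is at most $C\tau^{\alpha-1}$ whenever $0<\alpha\le M/2$. For such $\alpha<9/4$, rescaling $\tau$ by $|z-x_j|/|\omega|$ yields
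$$\langle|G_{jj}|^{9/4}\rangle_\tau\le C\,|a_j|^{9/4-\alpha}\,|\omega|^{5/4-\alpha}\,(\mathrm{Im}\,\omega)^{-5/4}.$$
We use this in two ways.

- For any $M$ take $\alpha=1/2$. The bound becomes $C(|a_j|/\nu)^{7/4}$. Moreover $1/\nu\le\|D\|\le|\det D|$, since all singular values of $D$ are at least $1$.
- For $M\ge3$ take $\alpha=4/3$. The bound becomes $C|a_j|^{11/12}\nu^{-8/3}$. Here $\nu^2=\hat v^TJ\hat v$, where $J$ is the entrywise real part of $(DD^\dagger)^{-1}$. The formula for the volume of an ellipsoid and the concavity of $\ln\det$ give $\langle\nu^{-M}\rangle_{\hat v}=(\det J)^{-1/2}\le|\det D|$. Since $8/3\le11M/12$, Jensen's inequality gives $\langle\nu^{-8/3}\rangle_{\hat v}\le|\det D|^{11/12}$.

In both cases
$$\langle|G_{jj}|^{9/4}\rangle_{v_j}\le C|a_j\det D|^\beta,$$
with $\beta=7/4$ for any $M$ and $\beta=11/12$ for $M\ge3$.

Build up $D$ from $1+i\gamma R_>$ by adding the near levels one at a time. By (7), the $k$-th level multiplies the modulus of the determinant by at most $1+\gamma|a_k||v_k|^2$. Averaging over all the $v_k$ and summing over $j$, we obtain
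$$\langle(1+q(z))^{9/4}\rangle_v\le Y\prod_{|x_k|\le L}C\big(1+|x-x_k|^{-1}\big)^\beta .$$
Here $Y$ is a function of the levels which, by (8), is bounded in every $L^p$.

The same holds at $y+i\eta$. Apply the Cauchy–Schwarz inequality to the average over the $v_k$, and then Hölder's inequality to remove $Y$. It remains to bound $\langle\prod_{|x_k|\le L}f(x_k)\rangle$ for
$$f(\xi)=C\big[(1+|x-\xi|^{-1})(1+|y-\xi|^{-1})\big]^{r\beta/2},$$
where $r>1$ may be as close to $1$ as we wish. For $x\ne y$ the singularities of $f$ have exponent $7r/8$. For $x=y$ and $M\ge3$ the exponent is $11r/12$. So $f$ is integrable on $[-L,L]$, and (L1) gives
$$\Big\langle\prod_{|x_k|\le L}(1+f(x_k))\Big\rangle\le\sum_{k\ge0}\frac{(C\sqrt k)^k}{k!}\Big(\int_{-L}^Lf\Big)^k<\infty.\qquad∎$$

## 4. The Zonal Polynomial Method

We now calculate in the circular model. The COE is invariant under $U\to e^{i\varphi}U$, so different harmonics of (5) are uncorrelated. Thus $\langle q\rangle=1$ and
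$$\langle q(x+i\eta)q(y+i\eta)\rangle-1=\frac2{N^2}\sum_{n\ge1}e^{-4\eta n/N}\cos\frac{2n(x-y)}N\,\big\langle|\mathrm{tr}(AU)^n|^2\big\rangle.\tag{9}$$

For a partition $\kappa$, let $h_\kappa$ be the product of the hook lengths of the doubled diagram $2\kappa=(2\kappa_1,2\kappa_2,\dots)$, and let
$$[X]_\kappa=\prod_{(i,j)\in\kappa}(X+2j-i-1).$$
We use three standard properties of the zonal polynomials $Z_\kappa$ ([17], secs. VI.10, VII.2 and VII.3; [18], ch. XI).

**(Z1)** The $Z_\kappa$ form an orthogonal basis of the symmetric functions, with $(Z_\kappa,Z_\kappa)=h_\kappa$. In this scalar product distinct products of power sums are orthogonal, and $(p_n,p_n)=2n$. If every power sum is set equal to $X$, then $Z_\kappa$ becomes $[X]_\kappa$.

**(Z2)** On the eigenvalues of an $N\times N$ matrix, $Z_\kappa$ vanishes if $\kappa$ has more than $N$ rows. Otherwise $\Omega_\kappa=Z_\kappa/[N]_\kappa$ satisfies $\Omega_\kappa(g^Tg)=\chi^\dagger\mathcal D(g)\chi$. Here $\mathcal D$ is the irreducible polynomial representation of $GL(N,\mathbb C)$ with highest weight $2\kappa$, unitary on $U(N)$, and $\chi$ is a unit vector fixed by $O(N)$. The hook-content formula gives $\dim\mathcal D=[N]_\kappa[N+1]_\kappa/h_\kappa$.

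**(Z3)** For real symmetric $X$, with $\Delta_k$ the leading principal minors,
$$\Omega_\kappa(X)=\int_{O(N)}\prod_k\Delta_k(OXO^T)^{\kappa_k-\kappa_{k+1}}\,dO .$$

By (Z1), for $|\kappa|=n$ the coefficient of $p_n$ in $Z_\kappa$ is the coefficient of $X$ in $[X]_\kappa$. Calling it $\theta_\kappa$, we have
$$p_n=2n\sum_{|\kappa|=n}\frac{\theta_\kappa}{h_\kappa}Z_\kappa,\qquad\theta_\kappa=\prod_{(i,j)\in\kappa,\ (i,j)\ne(1,1)}(2j-i-1).\tag{10}$$

The matrix $AU$ has the eigenvalues of $g^Tg$, where $g=A^{1/2}u$ and $A^{1/2}$ is any diagonal square root. So
$$\Omega_\kappa(AU)=\chi^\dagger\mathcal D(A^{1/2})\mathcal D(u)\chi$$
is a matrix element of $\mathcal D(u)$. By Schur orthogonality these functions are orthogonal for different $\kappa$, and
$$\langle|\Omega_\kappa(AU)|^2\rangle=\frac{\chi^\dagger\mathcal D(|A|)\chi}{\dim\mathcal D}=\frac{\Omega_\kappa(A^2)}{\dim\mathcal D}.$$
With (10) this completes the ensemble average:
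$$\big\langle|\mathrm{tr}(AU)^n|^2\big\rangle=\sum_{\kappa}w_\kappa\,\Omega_\kappa(1-TP),\qquad w_\kappa=(2n)^2\,\frac{\theta_\kappa^2}{h_\kappa}\,\frac{[N]_\kappa}{[N+1]_\kappa}.\tag{11}$$
The sum runs over the partitions of $n$ with at most $N$ rows.

The box $(3,2)$ contributes a factor zero to $\theta_\kappa$. *Only diagrams made of two rows and one column survive.* For the single row we have $\theta_\kappa=(2n-2)!!$ and $h_\kappa=(2n)!$, so that $w_{(n)}\le C\sqrt n$. Every other surviving diagram is $(\kappa_1,\kappa_2,1,\dots,1)$ with $k_0+1$ rows, $1\le k_0\le N-1$. Put
$$k_1=2\kappa_1-1,\qquad k_2=2\kappa_2-2,\qquad d_k=\frac{(k-1)!!}{k!!},$$
with $0!!=(-1)!!=1$. Then $k_1>k_2\ge0$, $k_1$ is odd, $k_2$ is even, and $2n=2k_0+k_1+k_2+1$.

Taking in turn the first row, the second row and the remaining rows, we find
$$|\theta_\kappa|=(k_1-1)!!\cdot(k_2-1)!!\cdot k_0!\,,$$
$$h_\kappa=\frac{(k_0+k_1)(k_0+k_1+1)\,k_1!}{k_1-k_2}\cdot(k_0+k_2)(k_0+k_2+1)\,k_2!\cdot k_0!\,(k_0-1)!\,.$$
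Taking the first column and then the rest of each row, and using $d_Nd_{N+1}=1/(N+1)$, we find
$$\frac{[N]_\kappa}{[N+1]_\kappa}=\frac{N-k_0}{N+1}\cdot\frac{d_{N+k_1}}{d_{N+1}}\cdot\frac{d_{N+k_2}}{d_N}=(N-k_0)\,d_{N+k_1}d_{N+k_2}.$$
Hence, exactly for every $N$,
$$w_\kappa=(2n)^2\,k_0(N-k_0)(k_1-k_2)\prod_{i=1,2}\frac{d_{k_i}\,d_{N+k_i}}{(k_0+k_i)(k_0+k_i+1)}.\tag{12}$$

## 5. Time Delay Correlation Function

Let $N\to\infty$ with $k_i/N\to\lambda_i$, where $0<\lambda_0<1$ and $\lambda_1>\lambda_2>0$. Then $2n/N$ tends to
$$t=2\lambda_0+\lambda_1+\lambda_2 .$$
By Wallis' formula, $d_kd_l\sim(kl)^{-1/2}$ for $k,l$ of opposite parity. So (12) gives $Nw_\kappa\to t^2\mu$, where
$$\mu=\frac{\lambda_0(1-\lambda_0)\,|\lambda_1-\lambda_2|}{[\lambda_1(1+\lambda_1)\lambda_2(1+\lambda_2)]^{1/2}(\lambda_0+\lambda_1)^2(\lambda_0+\lambda_2)^2}.\tag{13}$$

The channels enter (11) only through $\Omega_\kappa(1-TP)$. In (Z3), realize the first $M$ columns of $O$ by Gaussian vectors as in (6). This gives
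$$\Omega_\kappa(1-TP)=\big\langle\Delta_1^{\kappa_1-\kappa_2}\Delta_2^{\kappa_2-1}\Delta_{k_0+1}\big\rangle,\qquad\Delta_k=\det\Big(1-\frac TN\sum_{j\le k}Fv_jv_j^TF\Big).$$
All the minors lie in $[0,1]$, so $0\le\Omega_\kappa(1-TP)\le1$ for every $\kappa$. By the law of large numbers, $\Delta_{k_0+1}\to(1-T\lambda_0)^M$. The product of the other two factors tends to $\exp\{-\frac T2(\lambda_1|v_1|^2+\lambda_2|v_2|^2)\}$. Bounded convergence and a Gaussian integration give
$$\Omega_\kappa(1-TP)\to\Phi=\left[\frac{(1-T\lambda_0)^2}{(1+T\lambda_1)(1+T\lambda_2)}\right]^{M/2}.\tag{14}$$

Now insert (11) in (9). The single rows contribute $O(N^{-1/2})$. To each other diagram attach the cell
$$k_0\le N\lambda_0<k_0+1,\qquad k_i\le N\lambda_i<k_i+2\quad(i=1,2),$$
of volume $4/N^3$. The sum is then one half of the integral of the step function
$$Nw_\kappa\,\Omega_\kappa(1-TP)\,e^{-4\eta n/N}\cos\frac{2n(x-y)}N .$$
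Since $2n\le2(k_0+k_1)$ and $d_k\le C(k+2)^{-1/2}$, on each cell we have
$$Nw_\kappa\le\frac C{\sqrt{\lambda_2}\,(\lambda_0+\lambda_2)},\qquad e^{-4\eta n/N}\le e^{-2\eta\lambda_1}.\tag{15}$$
The first bound is integrable in $(\lambda_0,\lambda_2)$ and the second in $\lambda_1$. By dominated convergence and the symmetry in $\lambda_1,\lambda_2$, the sum (9) tends to
$$I_\eta=\frac14\int_0^1\!d\lambda_0\int_0^\infty\!d\lambda_1\int_0^\infty\!d\lambda_2\;t^2\mu\,\Phi\;e^{-2\eta t}\cos((x-y)t).$$

It remains to let $\eta\downarrow0$. For $\lambda_1>\lambda_2$ the function $t^2\mu$ inherits the first bound in (15), and $\Phi\le(1+T\lambda_1)^{-M/2}$. For $M\ge3$ the integral $I_0$ therefore converges absolutely, and $I_\eta\to I_0$.

For $M\le2$ and $x\ne y$, consider $t^2\mu\Phi$ as a function of $\lambda_1>\lambda_2$. It tends to zero at infinity. Its logarithmic derivative is rational of bounded degree, so it has a bounded number of intervals of monotonicity. Its integral against the cosine thus converges, and the partial integrals are at most $C/|x-y|$ times the first bound in (15). By dominated convergence, $I_0$ exists as the limit of the integrals over $t\le\Lambda$. Abel's theorem again gives $I_\eta\to I_0$.

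Lemma 1 transfers the limits $\langle q\rangle\to1$ and $I_\eta$ to the Hamiltonian model. Lemma 2 lets us interchange $N\to\infty$ and $\eta\downarrow0$. Taking $x=-y=\pi\rho\varepsilon/2$ in (2) and (3), we have proved the formula of [3].

**Theorem 1.** *Fix $M\ge1$, $\gamma>0$ and the real number $\pi\rho\varepsilon$, which must be nonzero if $M\le2$. In the Hamiltonian model,*
$$\lim_{N\to\infty}K_Q(\varepsilon)=\frac14\int_0^1\!d\lambda_0\int_0^\infty\!d\lambda_1\int_0^\infty\!d\lambda_2\;\mu\;t^2\cos(\pi\rho\varepsilon t)\left[\frac{(1-T\lambda_0)^2}{(1+T\lambda_1)(1+T\lambda_2)}\right]^{M/2},\tag{16}$$
*where $t=2\lambda_0+\lambda_1+\lambda_2$ and $\mu$ is given by (13). The integral converges absolutely for $M\ge3$. For $M\le2$ it converges as an improper Fourier integral in $t$.*

In the excluded case the integrand is positive and decays only as $\lambda_1^{-M/2}$, so the integral diverges. The limiting forms for isolated and overlapping resonances discussed in [3] are consequences of (16).

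## 6. The Many-Channel Limit

Let now $M/N\to m\in(0,1)$ with $\varepsilon$ fixed. Gaussian integration by parts is then sufficient. The technique is standard [19]; see also [20] for this regime of the scattering model.

Let $(H_1,V_1)$ and $(H_2,V_2)$ be jointly Gaussian copies of $(H,V)$ with correlation coefficient $t\in[0,1]$. Put $t_{11}=t_{22}=1$ and $t_{12}=t_{21}=t$. For $a=1,2$ let
$$G_a=(z_a-H_a+c_aV_aV_a^T)^{-1},\qquad c_a=\pm i\gamma,\qquad\pm\mathrm{Im}\,z_a>0,$$
and write $[\,\cdot\,]=N^{-1}\langle\mathrm{tr}\,\cdot\,\rangle$. We have $\|G_a\|\le1/|\mathrm{Im}\,z_a|$. By the Gaussian Poincaré inequality, the normalized traces below have variance $O(N^{-2})$, so averages of their products factorize in the limit.

Let $s_a$ be a limit point of $[G_a]$, and put $b_a=c_a/(1+c_as_a)$. Integration by parts gives
$$[H_aG_a]\to s_a^2,\qquad c_a[V_a^TG_aV_k]\to m\,t_{ak}\,b_as_a\qquad(k=1,2).$$
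The trace of $G_a^{-1}G_a=1$ then yields
$$1/s_a=z_a-s_a+mb_a.\tag{17}$$
For any root with $\pm\mathrm{Im}\,s_a\le0$, the imaginary part of (17) reads
$$|\mathrm{Im}\,s_a|\,\big(|s_a|^{-2}-1-m|b_a|^2\big)=|\mathrm{Im}\,z_a|+m|b_a|^2/\gamma .$$
The right side is positive even for real $z_a$. By the Cauchy–Schwarz inequality, the function
$$B(t)=s_1s_2(t+mt^2b_1b_2)$$
therefore satisfies $|B(t)|<1$. Subtracting the two equations (17), we get
$$\Big(\frac1{s_1}-\frac1{s_2}\Big)\big(1-B(1)\big)=z_1-z_2+mb_1b_2\Big(\frac1{c_2}-\frac1{c_1}\Big).\tag{18}$$
For $c_1=c_2$ this shows that the root is unique and simple. Hence $[G_a]$ converges, and its limit is analytic up to and including the real axis.

Next let $X$ and $Y_k$ be joint limit points of $[G_1G_2]$ and $[V_1^TG_1G_2V_k]$. Integration by parts in the leftmost factor gives
$$[H_1G_1G_2]\to(s_1+ts_2)X,\qquad Y_k=m\,t_{1k}X-c_1s_1Y_k-m\,t\,t_{2k}\,b_2s_2X .$$
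The trace of $G_1^{-1}G_1G_2=G_2$ gives $s_2=(z_1-s_1-ts_2)X+c_1Y_1$. Solving these equations with the help of (17), we find
$$X=\frac{s_1s_2}{1-B(t)},\qquad c_1c_2Y_2=m\,t\,b_1b_2X .$$

The covariance of two functions of standard Gaussian variables is the integral over $t\in[0,1]$ of the mean scalar product of their gradients, taken at copies with correlation $t$. Apply this to $L_a=\mathrm{tr}\ln(z_a-H+c_aVV^T)$. The gradients in $H$ contribute $2[G_1G_2]$, and those in $V$ contribute $4c_1c_2[V_1^TG_1G_2V_2]$. Thus
$$\langle L_1L_2\rangle-\langle L_1\rangle\langle L_2\rangle\to\int_0^1\frac{2B'(t)\,dt}{1-B(t)}=-2\ln\big(1-B(1)\big).\tag{19}$$
The left side is analytic and locally bounded, so (19) may be differentiated in $z_1$ and $z_2$. This gives the covariance of the traces of the Green's functions off the real axis.

To reach the axis it suffices to bound each moment of $\|\mathcal G(z)\|$ for large $N$, uniformly for bounded $z$ with $\mathrm{Im}\,z\ge0$. The Poincaré inequality then bounds the variances of $\mathrm{tr}\,\mathcal G$ and $\mathrm{tr}\,\mathcal G^2$. This makes the covariance uniformly Lipschitz in $z_1,z_2$; the normalized mean is uniformly Lipschitz as well.

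The moment bound follows from the usual net argument. Let $\mathcal A$ be the real $(N+M)\times N$ matrix obtained by stacking $\mathrm{Re}\,z-H$ on $V^T$. Suppose that $|(z-\mathcal H)\psi|\le\delta^2\le1$ for a unit vector $\psi$. The imaginary part of $\psi^\dagger(z-\mathcal H)\psi$ gives $\mathrm{Im}\,z+\gamma|V^T\psi|^2\le\delta^2$, whence
$$|\mathcal A\psi|\le C\delta(1+\|\mathcal A\|).$$
With a larger $C$, the same holds for some point of a fixed $\delta$-net of the real unit sphere, which has at most $(3/\delta)^N$ points.

For a fixed real unit vector $\psi$, the vector $\mathcal A\psi$ is Gaussian with covariance at least $1/N$. It has length below $r$ with probability at most $(Cr)^{N+M}$. Also $\mathrm{Prob}(\|\mathcal A\|>\Lambda)\le e^{-N\Lambda^2/C}$ for large $\Lambda$. Taking $\Lambda=\delta^{-m/4}$, we obtain for small $\delta$ and large $N$
$$\mathrm{Prob}\big(\|\mathcal G\|\ge\delta^{-2}\big)\le(C\delta^{m/4})^N,$$
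which bounds the moments.

To state the result, write $s=-ig$ for the upper sign. Then (17) becomes
$$g-\frac1g+\frac{m\gamma}{1+\gamma g}=iE,\qquad\mathrm{Re}\,g>0,$$
and $\overline{g(E)}=g(-E)$ for real $E$. Let $\partial_a=\partial/\partial E_a$. By (18) and (19), the limiting covariances of $\mathrm{tr}\,\mathcal G(E_1)$ with $\mathrm{tr}\,\mathcal G^\dagger(E_2)$ and with $\mathrm{tr}\,\mathcal G(E_2)$ are, respectively,
$$-2\partial_1\partial_2\ln\frac{E_1-E_2+\dfrac{2im\gamma}{(1+\gamma g(E_1))(1+\gamma g(-E_2))}}{g(E_1)+g(-E_2)},\qquad2\partial_1\partial_2\ln\frac{g(E_1)-g(E_2)}{E_1-E_2}.$$
By (2) and (3), the limit of $N^2K_Q$ is the real part of their difference divided by $2g(0)^2$. Carrying out the differentiation, we obtain the following.

**Theorem 2.** *Let $M/N\to m\in(0,1)$, and fix $\gamma>0$ and real $\varepsilon$. Put $\Gamma(\varepsilon)=2m\gamma/(1+\gamma g(\varepsilon/2))^2$. Then*
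$$N^2K_Q(\varepsilon)\to-\frac1{g(0)^2}\,\mathrm{Re}\left\{\frac{(1+i\Gamma')^2}{(\varepsilon+i\Gamma)^2}-\frac{i\Gamma'^2}{\Gamma(\varepsilon+i\Gamma)}-\frac{g'^2}{4g^2}+\partial_1\partial_2\ln\frac{g(E_1)-g(E_2)}{E_1-E_2}\right\}.\tag{20}$$
*Here $\Gamma,\Gamma'$ are taken at $\varepsilon$, and $g,g'$ at $\varepsilon/2$. The last term is taken at $E_1=-E_2=\varepsilon/2$, by continuity if $\varepsilon=0$.*

The saddle-point expression of [3] has only $(\varepsilon+i\Gamma)^{-2}$ inside the braces. We obtain it as an approximation, not as an identity. It results from (20) on neglecting the derivatives of the slowly varying functions $g$ and $\Gamma$, together with the last term, which [3] treats separately as a background.

The position of the double pole is the same in both expressions. If $\Gamma$ is linearized at zero, as in [3], the first term of (20) becomes $(\varepsilon+i\Gamma_g)^{-2}$ with $\Gamma_g=\Gamma(0)/(1+i\Gamma'(0))$. This gives the profile $(\Gamma_g^2-\varepsilon^2)/(\varepsilon^2+\Gamma_g^2)^2$ found there. The identification of $\Gamma_g$ with the gap between the resonances and the real axis is a result of the separate paper [21], which we neither use nor reprove.

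## 7. Summary

We have proved the threefold integral for the time delay correlation function at the centre of the GOE spectrum. The proof covers any fixed number of equivalent channels and any nonzero coupling, at every energy difference on the scale of the level spacing for which the integral converges. After the passage to the circular model, the ensemble average is one application of Schur orthogonality.

Each part of the formula then has a simple origin. There are three variables because a power sum contains only diagrams with two rows and one column. The measure $\mu$ comes from their hook lengths and contents. The channel factor comes from the law of large numbers for the column and a Gaussian integral for each row. For $M$ proportional to $N$, integration by parts gives the complete leading term (20).

## References

[1] E. P. Wigner, Phys. Rev. 98 (1955) 145.

[2] F. T. Smith, Phys. Rev. 118 (1960) 349.

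[3] N. Lehmann, D. V. Savin, V. V. Sokolov and H.-J. Sommers, Physica D 86 (1995) 572; arXiv:chao-dyn/9501018.

[4] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. 129 (1985) 367.

[5] Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, Phys. Rev. E 55 (1997) R4857.

[6] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[7] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Waves Random Media 9 (1999) 91; arXiv:cond-mat/9809022.

[8] J. Kuipers and M. Sieber, arXiv:0711.4537; M. Novaes, arXiv:1607.03168.

[9] Y. V. Fyodorov and H.-J. Sommers, JETP Lett. 72 (2000) 422; arXiv:nlin/0005061.

[10] P. W. Brouwer, Phys. Rev. B 51 (1995) 16878; arXiv:cond-mat/9501025.

[11] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields 163 (2015) 61.

[12] P. J. Forrester, arXiv:cond-mat/9408042; Z. N. C. Ha, Phys. Rev. Lett. 73 (1994) 1574; F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B 435 (1995) 585, arXiv:hep-th/9405008.

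[13] T. Jiang and S. Matsumoto, Ann. Probab. 43 (2015) 3279.

[14] A. Okounkov and G. Olshanski, Int. Math. Res. Not. (1998) 641, Theorem 1.1; arXiv:q-alg/9709011.

[15] F. J. Dyson, Commun. Math. Phys. 19 (1970) 235; M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004); G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), secs. 3.9 and 4.2.

[16] J. Gunson, J. Math. Phys. 3 (1962) 752; P. J. Forrester and E. M. Rains, in *Random Matrix Models and Their Applications*, MSRI Publ. 40 (2001) 171.

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford, 1994).

[19] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices* (AMS, 2011).

[20] L. Erdős, T. Krüger and Y. Nemish, arXiv:1911.05112.

[21] N. Lehmann, D. Saher, V. V. Sokolov and H.-J. Sommers, Nucl. Phys. A 582 (1995) 223.
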